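\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb R}
\def\O{\Omega}
\def\D{\mathcal D}
\def\ph{\varphi}
\def\ve{\varepsilon}
\def\h{\hfill\square}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\sign}{sign}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf THE SQUARE FUNCTION TECHNIQUE AND OPTIMAL CONVERGENCE RATES FOR GENERALIZED SYLVESTER PROBLEMS IN $\ell_p$ NORMS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} The generalized Sylvester problem asks for a ball of least radius that meets $m$ given convex sets. An, Giles, Nam and Rector formulated it for general norms and proved convergence, without a rate, of a projection algorithm for a smoothed Euclidean version. We determine the optimal dimension-free rate of deterministic projection methods for the original problem in every $\ell_p$ norm, $1<p<\infty$. With $N$ projections onto each set, the error in the squared radius is of order $N^{-2}$ for all $p\ge2$, independently of $m$ and of the dimension. For $p>2$ this improves the rate $N^{-1-2/p}$ of optimal accelerated gradient methods. For $p<2$ we show that the optimal error in the $p$th power of the radius is of order $N^{1-3p/2}$.

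\medskip\noindent{\bf Key words.} generalized Sylvester problem; metric projection; square function; level method; oracle complexity.}

\section{Introduction}

In 1857 Sylvester \cite{syl} asked for the least circle containing finitely many points of the plane. Replacing the points by closed convex \emph{target sets} $\O_1,\ldots,\O_m\subset\R^n$ leads to the \emph{smallest intersecting ball problem}: minimize the largest distance $\D(x)$ from a center $x$ to the targets. It includes the computation of the distance between two convex sets. When the optimal radius $r$ is zero, it is the convex feasibility problem.

An, Giles, Nam and Rector \cite{AGNR} posed the problem for general norms and gave an algorithm for the Euclidean norm that accesses the targets through projections. Their main result \cite[Theorem 4.4 and Corollary 4.5]{AGNR} is that a subsequence of the iterates converges to a minimizer of a fixed smoothing of $\D$, and that the whole sequence converges if this minimizer is unique. They left the rate of convergence open.

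Rates are available for other methods. In the Euclidean norm, Zheng and Tan \cite{ZT} obtain relative accuracy $\ve$ for compact convex targets with a number of iterations proportional to $\ve^{-2}$. For points, Saha, Vishwanathan and Zhang \cite{SVZ} need a number proportional to $\ve^{-1/2}$. For general targets, the best bounds we know on the number $N$ of \emph{rounds}, each consisting of one projection onto every target, come from smooth optimization. Let $R$ bound the distance from the starting point to a solution. Nesterov's minimax scheme \cite[Section 2.3]{Nes}, applied to the squared Euclidean distances, gives $\D^2-r^2=O(R^2N^{-2})$. In the $\ell_p$ norm, the same linearization and the methods of Nemirovskii and Nesterov \cite{NN} (see also \cite{AGJ}) give
\begin{equation}\label{old}
\D^2-r^2=O_p(R^2N^{-1-2/p})\quad(p>2),\qquad \D^p-r^p=O_p(R^pN^{1-3p/2})\quad(p<2).
\end{equation}
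Guzm\'an and Nemirovski \cite{GN} showed that these exponents are optimal for general convex functions of the same smoothness. Related bounds for $\ell_p$ proximal oracles appear in \cite{ABJS}.

The goal of this paper is to find the true rate for every $p\in(1,\infty)$. With $s:=\min\{p,2\}$, we prove that the best dimension-free guarantee of a deterministic method after $N$ rounds is
\begin{equation*}
\D(x_N)^s-r^s=\Theta_p\big(R^sN^{1-3s/2}\big)
\end{equation*}
for all $m\ge2$ and $r\ge0$. The main new assertion is that \emph{the Euclidean rate $N^{-2}$ holds for every $p>2$}. For fixed $r>0$, the number of rounds needed for accuracy $\ve$ drops from order $\ve^{-p/(p+2)}$ to order $\ve^{-1/2}$. For $r=0$, it drops from $\ve^{-2p/(p+2)}$ to $\ve^{-1}$. For $p\le 2$ the exponent in the upper bound is the known one; our contribution for $p<2$ is the matching lower bound for projection methods. We also show that the first bound in \eqref{old} cannot be improved for a norm that is within a factor $\sqrt3$ of the $\ell_p$ norm and is equally smooth.

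Our algorithm is a level method in the manner of Ben-Tal and Nemirovski \cite{BN} and Lan \cite{Lan}, combined with the distance majorization used in \cite{AGNR}. It has two further ingredients. The first is a rule for choosing trial centers whose coordinatewise square function stays bounded in $\ell_p$. The second is a thresholding of the residuals, after which the error depends only on such coordinatewise quantities. The first ingredient is a deterministic counterpart of Burkholder's martingale inequalities \cite{Bur}, with weights inspired by AdaGrad \cite{DHS}. Martingale inequalities were turned into online algorithms in \cite{FRS}. Coordinatewise curvature has been exploited for regression in \cite{She,AKPS}, and movement bounds for nested convex sets are used for first-order methods in \cite{MG,MBGM}. The lower bounds use resisting oracles \cite{NY}, and the first of them adapts a construction of Woodworth and Srebro \cite{WS}.

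Section 2 fixes the model and collects elementary tools. Section 3 proves the square function and thresholding inequalities. The algorithm and its rate are given in Section 4, and the lower bounds in Section 5.

\section{Problem Formulation and Tools of Convex Analysis}

Fix $p\in(1,\infty)$ and put
\begin{equation*}
q:=\frac p{p-1},\qquad s:=\min\{p,2\},\qquad \nu:=\frac2{3s-2}\ge\frac12 .
\end{equation*}
Unless stated otherwise, $\|\cdot\|$ is the $\ell_p$ norm on $\R^n$. For a nonempty closed convex set $C$, let $d(x;C):=\min\{\|x-c\|\mid c\in C\}$, and let the \emph{projection} $\Pi(x;C)$ be the unique point attaining this minimum. Given nonempty closed convex sets $\O,\O_1,\ldots,\O_m$, we study the problem
\begin{equation}\label{prob}
\mbox{minimize }\ \D(x):=\max\{d(x;\O_i)\mid i=1,\ldots,m\}\ \mbox{ subject to }x\in\O .
\end{equation}
This is the general model of \cite{AGNR} when their set $F$ is the unit ball of $\ell_q$. Its optimal value is denoted by $r$.

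We translate the starting point to the origin. Our \emph{standing assumptions} are that $0\in\O$ and that a number $R>0$ is known for which
\begin{equation*}
Q:=\{x\in\O\mid\|x\|\le R\}
\end{equation*}
contains an optimal solution. For example, if one of $\O,\O_1,\ldots,\O_m$ lies in the ball of radius $R_0>0$ about the origin, then $R=R_0+\D(0)$ will do.

\begin{Definition}
A projection method knows $\O$ and $R$, and learns about the targets only by choosing points $y$ and indices $i$ and receiving $\Pi(y;\O_i)$. In one round it chooses $y_1,\ldots,y_m\in\R^n$ and receives $\Pi(y_i;\O_i)$ for all $i$.
\end{Definition}

As in the convergence analysis of \cite{AGNR}, explicit convex subproblems that do not involve the targets are assumed to be solved exactly.

The $j$th coordinate of $v$ is written $v(j)$. Powers, absolute values and inequalities between vectors are understood coordinatewise. Put $v^{\la\tau\ra}:=\sign(v)|v|^\tau$ and
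\begin{equation*}
J(v):=\|v\|^{1-p}v^{\la p-1\ra}\quad(v\ne0),\qquad J(0):=0 .
\end{equation*}
Then $\|J(v)\|_q\le1$ and $\la J(v),v\ra=\|v\|$. By the first-order optimality condition, a point $\pi\in C$ equals $\Pi(y;C)$ if and only if
\begin{equation}\label{normal}
\la J(y-\pi),c-\pi\ra\le0\quad\mbox{for all }c\in C .
\end{equation}

\begin{Lemma}\label{tools} The following hold for vectors in $\R^n$.\\[1ex]
{\rm\bf(i)} If $\pi=\Pi(y;C)$, then $\la J(y-\pi),z-\pi\ra\le d(z;C)$ for all $z$.\\[1ex]
{\rm\bf(ii)} If $\tau>1$, $A\ge0$ and $\la J(v),v+h\ra\le A$, then $\|v\|^\tau+\tau\|v\|^{\tau-1}\la J(v),h\ra\le A^\tau$.\\[1ex]
{\rm\bf(iii)} With $\beta:=p-1$ for $p\ge2$ and $\beta:=2$ for $p<2$,
\begin{equation*}
\|v+h\|^s\le\|v\|^s+s\|v\|^{s-1}\la J(v),h\ra+\beta\|h\|^s .
\end{equation*}
{\rm\bf(iv)} If $p\le2$, then $\|v+h\|^2\ge\|v\|^2+2\|v\|\la J(v),h\ra+(p-1)\|h\|^2$.
\end{Lemma}
{\it Proof} {\bf(i)} By \eqref{normal}, the left side is at most $\la J(y-\pi),z-c\ra\le\|z-c\|$ for each $c\in C$.\\[1ex]
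{\bf(ii)} The left side is at most $\|v\|^\tau+\tau\|v\|^{\tau-1}(A-\|v\|)$, which is at most $A^\tau$ by convexity.\\[1ex]
{\bf(iii), (iv)} We use the inequality $\|v+h\|^2+\|v-h\|^2\le2\|v\|^2+2(p-1)\|h\|^2$, which holds for $p\ge2$ and is reversed for $p\le2$; see \cite{BCL}. It shows that $\tau\mapsto\|v+\tau h\|^2-(p-1)\tau^2\|h\|^2$ is concave for $p\ge2$ and convex for $p\le2$. Comparison with the tangent at $\tau=0$ gives (iv), and (iii) for $p\ge2$. For $p<2$, (iii) follows by integrating the scalar inequality $|\xi^{\la p-1\ra}-\eta^{\la p-1\ra}|\le2|\xi-\eta|^{p-1}$ in each coordinate. $\h$

\section{Square Function Techniques for Generalized Sylvester Problems}

For a sequence $z_0=0,z_1,z_2,\ldots$ in $\R^n$, define the increments and the \emph{square function} by
\begin{equation}\label{S}
h_t:=z_t-z_{t-1},\qquad S_t:=(h_1^2+\cdots+h_t^2)^{1/2}\in\R^n,\qquad S_{-1}=S_0:=0 .
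\end{equation}
The usual analysis of an accelerated method pays for $\sum_{t\le T}\|h_t\|^2$. For $p>2$ this sum can be of order $T^{1-2/p}R^2$, which accounts for the loss in \eqref{old}. In this section we show how to keep the smaller quantity $\|S_T\|^2$ bounded, and we prove an inequality that lets us work with it instead.

For $M\ge0$ and $\xi\in\R$, let $\ph(M,\xi):=(M+64\xi^2)^{p/2}-M^{p/2}$. For $t\ge0$, define
\begin{equation}\label{psi}
\psi_t(z):=\begin{cases}\displaystyle\sum_{j=1}^n\Big[\ph\big(S_{t-1}(j)^2,z(j)\big)+p^{p/2}\ph\big(0,z(j)\big)\Big]&\mbox{if }p\ge2,\\[2ex] \|z\|^2&\mbox{if }p<2.\end{cases}
\end{equation}
The function $\psi_t$ is strictly convex and continuously differentiable, and it is known before $z_t$ is chosen. Moreover, $\psi_0(0)=0$ and $\nabla\psi_0(0)=0$. The following lemma compensates for the use of $S_{t-1}$ rather than $S_t$ in \eqref{psi}.

\begin{Lemma}\label{cover}
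Let $d_1,\ldots,d_T\ge0$, $M_t:=d_1+\cdots+d_t$ and $M_{-1}=M_0:=0$. Then
\begin{equation*}
\sum_{t=1}^T\big[(M_{t-2}+4d_t)^{p/2}-M_{t-2}^{p/2}\big]\ge M_T^{p/2}.
\end{equation*}
\end{Lemma}
{\it Proof} It suffices to show that the intervals $[M_{t-2},M_{t-2}+4d_t]$ cover $(0,M_T]$, since we can then integrate the derivative of $\xi^{p/2}$ over them. Fix $\xi\in(0,M_T]$ and put $E_t:=\xi-M_t$. Since $E_0>0\ge E_T$, there is a first index $t\in\{1,\ldots,T\}$ with $E_t\le E_{t-1}/2$. By minimality, or by $E_{-1}=E_0$ if $t=1$, we have $0<E_{t-2}\le2E_{t-1}$. Hence
\begin{equation*}
0<\xi-M_{t-2}\le2E_{t-1}\le4(E_{t-1}-E_t)=4d_t,
\end{equation*}
as required. $\h$

\begin{Theorem}\label{square}
Suppose that $z_0=0$, $\|z_T\|\le R$, and $\la\nabla\psi_{t-1}(z_{t-1}),h_t\ra\ge0$ for $t=1,\ldots,T$.\\[1ex]
{\rm\bf(i)} If $p\ge2$, then $\|S_T\|\le8\sqrt p\,R$ and $\sum_{t=1}^T\|h_t\|^p\le(4R)^p$.\\[1ex]
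{\rm\bf(ii)} If $p<2$, then $\sum_{t=1}^T\|h_t\|^p\le T^{1-p/2}\big(R/\sqrt{p-1}\big)^p$.
\end{Theorem}
{\it Proof} {\bf(i)} We first show that, for $M\ge0$ and $\xi,h\in\R$,
\begin{equation}\label{breg}
\ph(M,\xi+h)-\ph(M,\xi)-\partial_\xi\ph(M,\xi)h\ge4\big[(M+4h^2)^{p/2}-M^{p/2}\big].
\end{equation}
The left side equals $h^2\int_0^1(1-\tau)\,\partial_\xi^2\ph(M,\xi+\tau h)\,d\tau$, and $\partial^2_\xi\ph(M,\xi)\ge64p(M+64\xi^2)^{p/2-1}$. We have $|\xi+\tau h|\ge|h|/4$ for all $\tau$ outside an interval of length at most $1/2$. The integral of $1-\tau$ over the rest of $[0,1]$ is at least $1/8$. Thus the left side of \eqref{breg} is at least $8ph^2(M+4h^2)^{p/2-1}$, and the mean value theorem gives \eqref{breg}.

Since $p\ge2$, the function $\ph$ is nondecreasing in $M$, so $\psi_t\ge\psi_{t-1}$. Together with \eqref{breg} and the hypothesis, this yields
\begin{align*}
\psi_t(z_t)-\psi_{t-1}(z_{t-1})&\ge\psi_{t-1}(z_t)-\psi_{t-1}(z_{t-1})\\
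&\ge4\sum_{j=1}^n\Big[\big(S_{t-2}(j)^2+4h_t(j)^2\big)^{p/2}-S_{t-2}(j)^p\Big]+4(4p)^{p/2}\|h_t\|^p .
\end{align*}
Put $H:=\sum_{t=1}^T\|h_t\|^p$. Summing over $t$ and applying Lemma \ref{cover} in each coordinate, we get
\begin{equation*}
\psi_T(z_T)\ge4\|S_T\|^p+4(4p)^{p/2}H .
\end{equation*}
On the other hand, $S_{T-1}\le S_T$ and the triangle inequality in $\ell_{p/2}$ give
\begin{equation*}
\psi_T(z_T)\le\big(\|S_T\|^2+64R^2\big)^{p/2}-\|S_T\|^p+(8\sqrt p\,R)^p .
\end{equation*}
Let $B:=\max\{\|S_T\|,8\sqrt p\,R\}>0$. Then $64R^2\le B^2/p$, and the last two estimates imply
\begin{equation*}
5\|S_T\|^p+4(4p)^{p/2}H\le\big[(1+1/p)^{p/2}+1\big]B^p\le3B^p .
\end{equation*}
This rules out $B=\|S_T\|$. Hence $\|S_T\|<B=8\sqrt p\,R$ and $H\le B^p/(4p)^{p/2}=(4R)^p$.\\[1ex]
{\bf(ii)} Lemma \ref{tools}(iv) gives $\|z_t\|^2-\|z_{t-1}\|^2\ge(p-1)\|h_t\|^2$. Therefore $\sum_t\|h_t\|^2\le R^2/(p-1)$, and H\"older's inequality finishes the proof. $\h$

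\medskip
The second-order Taylor term of $|v+h|^p$ is of size $|v|^{p-2}h^2$. In our application $v$ is a coordinate of a residual, which depends on the target and on the round. We remove this dependence with the \emph{soft-thresholding} map
\begin{equation*}
\Sh(\xi,\theta):=\sign(\xi)\max\{|\xi|-\theta,0\},\qquad\theta\ge0 .
\end{equation*}

\begin{Lemma}\label{soft}
Let $p\ge2$ and $v,h\in\R$. Let $\lambda,\theta\ge0$ satisfy $\lambda\theta\ge2ph^2$, and put $\mu:=\max\{\lambda,4p|h|\}$. Then
\begin{equation*}
|\Sh(v+h,\theta)|^p\le|v|^p+pv^{\la p-1\ra}h+\frac{p^2}2\mu^{p-2}h^2 .
\end{equation*}
\end{Lemma}
{\it Proof} The case $h=0$ is clear. Assume that $h\ne0$ and, by symmetry, that $v\ge0$. If $v\le\mu/2$, then $v+|h|\le\mu$, and the claim follows from $|\Sh(v+h,\theta)|\le|v+h|$ and Taylor's formula.

If $v>\mu/2$, then $\xi:=ph/v$ satisfies $|\xi|\le1/2$, so
\begin{equation*}
(1+\xi)^{1/p}\ge1+\frac{\ln(1+\xi)}p\ge1+\frac{\xi-\xi^2}p .
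\end{equation*}
Multiplying by $v$ and using $ph^2/v\le2ph^2/\lambda\le\theta$, we obtain
\begin{equation*}
(v^p+pv^{p-1}h)^{1/p}\ge v+h-ph^2/v\ge v+h-\theta .
\end{equation*}
The left side is positive, and $\Sh(v+h,\theta)=\max\{v+h-\theta,0\}$ because $v+h>0$. In this case the claim therefore holds even without its last term. $\h$

\section{The Thresholded Level Algorithm for Generalized Sylvester Problems}

The algorithm maintains a center together with upper and lower bounds on the optimal radius. A \emph{state} consists of points $x\in Q$ and $c_i\in\O_i$ for $i=1,\ldots,m$, a number $a\in[0,r]$, and the number $b:=\max_i\|x-c_i\|$. Every state satisfies
\begin{equation*}
0\le a\le r\le\D(x)\le b .
\end{equation*}
Put $\gamma:=35p$ if $p\ge2$ and $\gamma:=8/\sqrt{p-1}$ if $p<2$. The following procedure, called a \emph{phase}, reduces the gap $b-a$. In it, $S_t$ and $\psi_t$ are given by \eqref{S} and \eqref{psi}, and $\Sh$ acts coordinatewise.

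\medskip
{\small\noindent{\bf Algorithm 1}.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|}
\hline
INPUT: a state $(x,c_1,\ldots,c_m,a,b)$ with $a<b$\\
set $\ell:=(a+b)/2$, \ $G:=b^{s-1}(b-a)$, \ $T:=\lceil((\gamma R)^s/G)^\nu\rceil$, \ $W:=Tb$\\
set $\alpha:=32p^{3/2}R/W$ if $p\ge2$, and $\alpha:=0$ if $p<2$\\
set $z_0:=0$ and $w_{i,0}:=T(x-c_i)$ for all $i$\\
{\bf for} $t=1,\ldots,T$ {\bf do}\\
\qquad set $\pi_{i,t}:=\Pi(z_{t-1}+w_{i,t-1};\O_i)$ and $v_{i,t}:=z_{t-1}+w_{i,t-1}-\pi_{i,t}$ for all $i$\\
\qquad let $K_t$ be the set of $z\in Q$ such that\\
\qquad\qquad $\la J(v_{i,t}),z-\pi_{i,t}\ra\le\ell$ for all $i$, \ and \ $\la\nabla\psi_{t-1}(z_{t-1}),z-z_{t-1}\ra\ge0$\\
\qquad {\bf if} $K_t=\emptyset$, {\bf return} the input state with $a$ replaced by $\ell$\\
\qquad set $z_t:=\arg\min_{z\in K_t}\psi_t(z)$\\
\qquad set $w_{i,t}:=\Sh\big(w_{i,t-1}+z_t-\pi_{i,t},\ \alpha(S_t-S_{t-1})\big)$ for all $i$\\
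{\bf end for}\\
set $x^+:=\frac12x+\frac1{2T}\sum_{t=1}^Tz_t$ and $c_i^+:=\frac12c_i+\frac1{2T}\sum_{t=1}^T\pi_{i,t}$ for all $i$\\
OUTPUT: $(x^+,c_1^+,\ldots,c_m^+,\ a,\ \max_i\|x^+-c_i^+\|)$\\
\hline
\end{tabular}
\end{center}}

Each iteration uses one round of projections and one convex minimization over $Q$ with $m+1$ linear inequalities.

\begin{Proposition}\label{phase}
Algorithm 1 returns a state whose bounds $a^+,b^+$ satisfy $b^+\le b$ and
\begin{equation*}
b^+-a^+\le\tfrac78(b-a).
\end{equation*}
\end{Proposition}
{\it Proof} Let $x^*\in Q$ be optimal. If $r\le\ell$, then $x^*\in K_t$ for every $t$, by induction. Indeed, the first $m$ inequalities hold by Lemma \ref{tools}(i). The last one is trivial for $t=1$, and for $t>1$ it is the optimality condition for $z_{t-1}$, tested at $x^*\in K_{t-1}$. Thus, if some $K_t$ is empty, then $r>\ell$, and the algorithm returns a state with half the gap.

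Now suppose that all $T$ iterations are completed, and put $\delta:=b-a$. By convexity, $x^+\in Q$ and $c_i^+\in\O_i$, so the output is a state. Since $z_t\in K_t$, Theorem \ref{square} applies to $z_0,\ldots,z_T$. Fix $i$ and omit it from the notation. Then
\begin{equation*}
v_t+h_t=w_{t-1}+z_t-\pi_t,\qquad\mbox{and hence}\qquad\la J(v_t),v_t+h_t\ra\le\|w_{t-1}\|+\ell .
\end{equation*}
We claim that
\begin{equation}\label{step}
\|w_t\|^p\le\|v_t\|^p+p\|v_t\|^{p-1}\la J(v_t),h_t\ra+e_t\le(\|w_{t-1}\|+\ell)^p+e_t,
\end{equation}
where, with $\kappa:=W/(8\sqrt p\,R)$,
\begin{equation*}
e_t:=\begin{cases}\dfrac{p^2}2\displaystyle\sum_{j=1}^n\max\{\kappa S_t(j),4p|h_t(j)|\}^{p-2}h_t(j)^2&\mbox{if }p\ge2,\\[2ex]2\|h_t\|^p&\mbox{if }p<2.\end{cases}
\end{equation*}
The second inequality in \eqref{step} is Lemma \ref{tools}(ii). For $p<2$, the first is Lemma \ref{tools}(iii). For $p\ge2$, it follows from Lemma \ref{soft} in each coordinate, because $\kappa\alpha=4p$ and so
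\begin{equation*}
\kappa S_t\cdot\alpha(S_t-S_{t-1})\ge2p(S_t^2-S_{t-1}^2)=2ph_t^2 .
\end{equation*}

Define $W_0:=W$ and $W_t:=W_{t-1}+\ell+e_t/(pW^{p-1})$. Since $W_{t-1}+\ell\ge W$, convexity gives $W_t^p\ge(W_{t-1}+\ell)^p+e_t$. As $\|w_0\|\le W$, it follows from \eqref{step} by induction that $\|w_T\|\le W_T$.

The thresholding in iteration $t$ moves the $j$th coordinate by at most $\alpha(S_t(j)-S_{t-1}(j))$. These amounts telescope, so
\begin{equation*}
\Big|w_0+\sum_{t=1}^T(z_t-\pi_t)-w_T\Big|\le\alpha S_T .
\end{equation*}
Moreover, $w_0+\sum_t(z_t-\pi_t)=2T(x^+-c_i^+)$. Hence $2T\|x^+-c_i^+\|\le W_T+\alpha\|S_T\|$. The right side does not depend on $i$, and we conclude that
\begin{equation}\label{new}
b^+\le b-\frac\delta4+\mathcal E,\qquad\mbox{where}\quad\mathcal E:=\frac1{2T}\Big(\frac{\sum_te_t}{pW^{p-1}}+\alpha\|S_T\|\Big).
\end{equation}
It remains to show that $\mathcal E\le\delta/8$.

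Let $p\ge2$. Then $T\ge35pR/\sqrt{b\delta}$. Since $\delta\le b$, this gives $W\ge35pR\ge16pR$. Using $S_t\le S_T$ and Theorem \ref{square}(i), we find
\begin{align*}
\sum_te_t&\le\frac{p^2}2\Big[\kappa^{p-2}\|S_T\|^p+(4p)^{p-2}\sum_t\|h_t\|^p\Big]\\
&\le\frac{p^2}2\Big[64pR^2W^{p-2}+16R^2(16pR)^{p-2}\Big]\le36p^3R^2W^{p-2}.
\end{align*}
Also $\alpha\|S_T\|\le256p^2R^2/W$. Therefore
\begin{equation*}
\mathcal E\le\frac{146p^2R^2}{T^2b}\le\frac{146}{1225}\,\delta<\frac\delta8 .
\end{equation*}

Let $p<2$. Then $\alpha=0$ and $T^{3p/2-1}\ge(\gamma R)^p/(b^{p-1}\delta)$. By Theorem \ref{square}(ii),
\begin{equation*}
\mathcal E\le\frac{(R/\sqrt{p-1})^p}{T^{3p/2-1}b^{p-1}}\le8^{-p}\delta\le\frac\delta8 .
\end{equation*}
In both cases \eqref{new} gives $b^+\le b-\delta/8$. $\h$

\medskip
The complete method builds a first state in one round and then repeats Algorithm 1.

\medskip
{\small\noindent{\bf Algorithm 2}.
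\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|}
\hline
INPUT: $\O$, $R$, and the projections onto $\O_1,\ldots,\O_m$\\
set $c_i:=\Pi(0;\O_i)$ for all $i$\\
let $x$ minimize $\max\{0,\max_i\la J(-c_i),z-c_i\ra\}$ over $z\in Q$, and let $a$ be the minimum\\
set $b:=\max_i\|x-c_i\|$\\
{\bf while} $a<b$, replace the state by the output of Algorithm 1\\
OUTPUT after $N$ rounds: the entries $x_N,a_N,b_N$ of the most recent state\\
\hline
\end{tabular}
\end{center}}

The next theorem is our main result.

\begin{Theorem}\label{main}
For all $p\in(1,\infty)$ and all $m,n,N\ge1$, Algorithm 2 satisfies $x_N\in Q$, $a_N\le r\le\D(x_N)\le b_N$, and
\begin{equation*}
\D(x_N)^s-r^s\le b_N^s-a_N^s\le2(\gamma R)^s\Big(\frac{32}N\Big)^{3s/2-1}.
\end{equation*}
In particular, there is an absolute constant $C$ such that
\begin{equation*}
\D(x_N)^2-r^2\le\frac{Cp^2R^2}{N^2}\qquad\mbox{for every }p\ge2 .
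\end{equation*}
\end{Theorem}
{\it Proof} By Lemma \ref{tools}(i), the initial value of $a$ lies in $[0,r]$, so the first round produces a state. Apply Lemma \ref{tools}(ii) and (iii) with $v=-c_i$, $h=x$ and $A=a$. This gives $b^s\le a^s+\beta R^s$ for the first state.

Let $G_k$ be the value of $b^{s-1}(b-a)$ in the $k$th state, and let $T_k$ be the value of $T$ in the phase that starts from it. Since $b^{s-1}(b-a)\le b^s-a^s$, we have $G_1\le\beta R^s\le(\gamma R)^s$. By Proposition \ref{phase}, $G_{k+1}\le\frac78G_k$. Thus the number rounded up in the definition of $T_k$ is at least one, and $T_k\le2((\gamma R)^s/G_k)^\nu$.

If $a_N=b_N$, there is nothing to prove. Otherwise, the most recent state is the input of an unfinished phase, say the $k$th. That phase has used at most $T_k-1$ rounds, and the initialization used one. Since $\nu\ge1/2$,
\begin{equation}\label{count}
N\le T_1+\cdots+T_k\le\frac2{1-\sqrt{7/8}}\Big(\frac{(\gamma R)^s}{G_k}\Big)^\nu\le32\Big(\frac{(\gamma R)^s}{G_k}\Big)^\nu .
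\end{equation}
The result follows from $b_N^s-a_N^s\le sG_k\le2G_k$ and $1/\nu=3s/2-1$. $\h$

\medskip
For $\ve>0$, define
\begin{equation*}
\mathcal K(\ve):=\Big(\frac{R^s}{\ve(r+\ve)^{s-1}}\Big)^\nu,\qquad\mbox{so that}\quad\mathcal K(\ve)=\frac R{\sqrt{\ve(r+\ve)}}\quad\mbox{for }p\ge2 .
\end{equation*}

\begin{Corollary}\label{conv}
The sequence $\{x_N\}$ is bounded, and each of its cluster points solves \eqref{prob}. If the solution is unique, the whole sequence converges to it. Moreover, $b_N-a_N\le\ve$ whenever $N>32(2\gamma^s)^\nu\mathcal K(\ve)$.
\end{Corollary}
{\it Proof} The first two statements follow from Theorem \ref{main}, the compactness of $Q$ and the continuity of $\D$. If $b_N-a_N>\ve$, then $b_N\ge\max\{r,\ve\}\ge(r+\ve)/2$. Hence $G_k\ge\ve(r+\ve)^{s-1}/2$ in \eqref{count}, which gives the last statement. $\h$

\section{Lower Bounds for Generalized Sylvester Problems}

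In this section we show that the rate in Theorem \ref{main} is optimal. Fix $m\ge2$, $R>0$ and $r\ge0$. An instance is called \emph{admissible} if $\O=\R^n$, there are $m$ targets, the optimal value is $r$, and some optimal solution has norm at most $R$. The method may know $r$, and its queries and output may be arbitrary points of $\R^n$.

A weighted $\ell_p$ space is isometric to $\ell_p^n$ by a scaling of the coordinates, so we may use weights in the constructions. The pairing $\la\cdot,\cdot\ra$ and the norms $\|\cdot\|_2$ and $\|\cdot\|_q$ then carry the same weights. The following standard fact replaces the rotations used in Euclidean lower bounds.

\begin{Lemma}\label{extreme}
Given at most $d$ linear functionals on $\R^{2d}$, there is a vector in $[-1,1]^{2d}$ that is annihilated by all of them and has at least $d$ coordinates equal to $\pm1$.
\end{Lemma}
{\it Proof} Take an extreme point of the intersection of the cube with the common kernel. If more than $d$ of its coordinates lay in $(-1,1)$, some nonzero vector of the kernel would be supported on them. This contradicts extremality. $\h$

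\begin{Theorem}\label{low1}
Let $p\ge2$ and $k\ge1$. There is a dimension $n$ such that, for every deterministic method using at most $k\lfloor m/2\rfloor$ projections in any order, the output $x$ on some admissible instance satisfies
\begin{equation*}
\D(x)^2-r^2\ge\frac{R^2}{16(k+1)^2}.
\end{equation*}
In particular, the lower bound $R^2/(256N^2)$ holds for methods using $N$ rounds.
\end{Theorem}
{\it Proof} Split the coordinates into $k+1$ blocks of size $2(mk+2)$, and give every coordinate the weight $1/n$. Then $\|\cdot\|_2\le\|\cdot\|\le\|\cdot\|_\infty$. Let $\mathbf 1$ be the vector of ones and put $\sigma_i:=(-1)^i$. Adding dummy queries if necessary, divide the queries into $k$ consecutive batches of size $\lfloor m/2\rfloor$. Let $I_i$ be the set of $t\in\{1,\ldots,k\}$ such that $\O_i$ is not queried in batch $t$.

We choose vectors $f_1,\ldots,f_{k+1}$ successively by Lemma \ref{extreme}. The vector $f_t$ is supported on block $t$ and satisfies
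\begin{equation*}
\|f_t\|_\infty\le1,\qquad\la\mathbf 1,f_t\ra=0,\qquad\|f_t\|_2^2\ge\frac1{2(k+1)} .
\end{equation*}
It is chosen after the first $t-1$ batches, with $\la J(y-\pi),f_t\ra=0$ for every earlier query $y$ and its answer $\pi$. The last vector also satisfies $\la x,f_{k+1}\ra=0$. A query to $\O_i$ in batch $t$ is answered by the projection onto
\begin{equation*}
C_{i,t}:=\Big\{\sigma_ir\mathbf 1+\sum_{l=1}^t\lambda_lf_l\ \Big|\ \lambda_1=R,\ \ \lambda_l=\lambda_{l+1}\mbox{ for all }l\in I_i\mbox{ with }l<t\Big\}.
\end{equation*}
This set is determined before batch $t$ starts. At the end we put $\O_i:=C_{i,k+1}$.

If $\O_i$ is queried in batch $t$, then $t\notin I_i$, so
\begin{equation*}
C_{i,t}\subset\O_i\subset C_{i,t}+\mbox{span}\{f_{t+1},\ldots,f_{k+1}\}.
\end{equation*}
By \eqref{normal} and the choice of the later vectors, every answer is the true projection onto $\O_i$. For every $z$ we have $\D(z)\ge\max_i|\la\mathbf 1,z\ra-\sigma_ir|\ge r$. The point $x^*:=R\sum_tf_t$ has $\|x^*\|\le R$ and $x^*+\sigma_ir\mathbf 1\in\O_i$. Hence the instance is admissible.

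Write the orthogonal projection of $x$ onto the span of $\mathbf 1,f_1,\ldots,f_{k+1}$ as $\bar x\mathbf 1+\sum_t\xi_tf_t$. Then $\xi_{k+1}=0$. Put $\xi_0:=R$. For a point $c\in\O_i$ with coefficients $\lambda_t$,
\begin{align*}
\|x-c\|^2&\ge(\bar x-\sigma_ir)^2+\frac1{2(k+1)}\sum_{t=1}^{k+1}(\xi_t-\lambda_t)^2\\
&\ge(\bar x-\sigma_ir)^2+\frac1{8(k+1)}\sum_{t\in I_i\cup\{0\}}(\xi_t-\xi_{t+1})^2 .
\end{align*}
Average over $i$, distributing the weight $1/2$ uniformly over the even indices and the weight $1/2$ uniformly over the odd ones. Each index has weight at least $1/(2\lceil m/2\rceil)$, and each $t\in\{0,\ldots,k\}$ lies in at least $\lceil m/2\rceil$ of the sets $I_i\cup\{0\}$. Therefore
\begin{equation*}
\D(x)^2\ge r^2+\frac1{16(k+1)}\sum_{t=0}^k(\xi_t-\xi_{t+1})^2\ge r^2+\frac{R^2}{16(k+1)^2}.
\end{equation*}
For the last assertion, take $k=3N$ and use $m\le3\lfloor m/2\rfloor$. $\h$

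\medskip
For $p<2$ a different construction is needed. It also applies, for $p>2$, to the norm
\begin{equation}\label{renorm}
\|(y',y'',y''')\|_\circ:=\big(\|y'\|_p^2+\|y''\|_p^2+|y'''|^2\big)^{1/2}\quad\mbox{on }\R^{n'}\times\R^{n''}\times\R .
\end{equation}

\begin{Theorem}\label{low2}
Let $N\ge1$ and $k:=N+1$. In a suitable dimension, for every deterministic method using $N$ rounds, the output $x$ on some admissible instance satisfies the following.\\[1ex]
{\rm\bf(i)} If $1<p<2$, then $\D(x)^p-r^p\ge(R/32)^pk^{1-3p/2}$.\\[1ex]
{\rm\bf(ii)} If $p>2$ and all distances and projections refer to \eqref{renorm}, then $\D(x)^2-r^2\ge R^2k^{-1-2/p}/64$.
\end{Theorem}
{\it Proof} In both cases the space is $X'\times X''\times\R$ with the norm $(\|y'\|^s+\|y''\|^s+|y'''|^s)^{1/s}$, where $X'$ and $X''$ are weighted $\ell_p$ spaces. In case (i) this is itself a weighted $\ell_p$ norm. We use numbers $L,\rho>0$, functionals $\xi_1,\ldots,\xi_k$ on $X'$, and functionals $\eta_0,\ldots,\eta_k$ on $X''$. Put
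\begin{gather*}
\zeta_t:=\eta_0+2(\eta_1+\cdots+\eta_{t-1})+\eta_t,\qquad g_t:=(L\xi_t,\zeta_t),\\
P_t:=\{y\in X'\times X''\mid\la g_l,y\ra\le-\rho\ \mbox{ for }l=1,\ldots,t\}.
\end{gather*}
We show below that, for $t=1,\ldots,k$ in turn, $\xi_t$ and $\eta_t$ can each be chosen to annihilate up to $k$ prescribed vectors, in such a way that the following hold.
\begin{itemize}
\item[(a)] $\|L\xi_t\|_q\le1$ and $\|\zeta_t\|_q\le3$.
\item[(b)] $P_t$ contains a point $(u,0)$ with $\|u\|\le R$.
\item[(c)] If the gradient of $\frac1s(\|v'\|^s+\|v''\|^s)$ at $(v',v'')$ equals $\sum_{l\le t}\lambda_lg_l$ with all $\lambda_l\ge0$, then $L\la\xi_t,v'\ra\le\la\eta_t,v''\ra$.
\end{itemize}

\emph{The resisting oracle.} The targets are $\O_1:=P_k\times\{r\}$ and $\O_i:=X'\times\{0\}\times\{-r\}$ for $i\ge2$. The last coordinate shows that $\D\ge r$ everywhere. By (b), equality holds at a point $(u,0,0)$ of norm at most $R$, so the instance is admissible.

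Only $\O_1$ depends on the method. Let $y_t\in X'\times X''$ consist of the first two components of the $t$th query to $\O_1$. Choose $\xi_t$ and $\eta_t$ to annihilate the corresponding components of $y_t,\pi_1,\ldots,\pi_{t-1}$. Let $\pi_t$ be the projection of $y_t$ onto $P_t$, and answer $(\pi_t,r)$. After the last round, choose $\xi_k$ and $\eta_k$ in the same way, with the output $x$ in place of a query.

To see that the answers are correct, it suffices to check that $\pi_t\in P_k$, since $P_k\subset P_t$. Put $v:=y_t-\pi_t$. The Karush--Kuhn--Tucker conditions on the polyhedron $P_t$ show that $v$ satisfies the hypothesis of (c). For $l>t$, the annihilation conditions then give
\begin{equation*}
\la g_l-g_t,\pi_t\ra=\la\eta_t,\pi_t''\ra-L\la\xi_t,\pi_t'\ra=L\la\xi_t,v'\ra-\la\eta_t,v''\ra\le0 .
\end{equation*}
Thus $\la g_l,\pi_t\ra\le-\rho$, as required.

Let $d_1$ be the distance from $(x',x'')$ to $P_k$, and let $d_2:=\|x''\|$. By (a) and $\la\xi_k,x'\ra=0$,
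\begin{equation*}
4d_1\ge\rho+\la\zeta_k,x''\ra\ge\rho-3d_2 .
\end{equation*}
Hence $d_1+d_2\ge\rho/4$, and convexity yields
\begin{equation}\label{gap}
\D(x)^s\ge\tfrac12\big(d_1^s+|x'''-r|^s\big)+\tfrac12\big(d_2^s+|x'''+r|^s\big)\ge r^s+(\rho/8)^s .
\end{equation}

It remains to construct the functionals. In checking (c), we write $\Lambda:=\sum_{l\le t}\lambda_l$ and $(g',g''):=\sum_{l\le t}\lambda_lg_l$.

\medskip
\emph{Construction for {\rm(i)}.} Here $q>2$. Put $L:=(4k)^{-1/q}$, $\rho:=LR/(2\sqrt k)$ and $U:=\{1,\ldots,2k\}\times\{-1,1\}$. Let $X'$ and $X''$ be the $L_p$ spaces of the uniform probability measures on $U^k$ and on $\{1,\ldots,k\}\times U$. Define $\eta_0:=\mathbf 1$ and
\begin{equation*}
\xi_t\big((j_1,\sigma_1),\ldots,(j_k,\sigma_k)\big):=\sigma_tf_t(j_t),\qquad
\eta_t(l,j,\sigma):=\begin{cases}\sigma\tilde f_t(j)&\mbox{if }l=t,\\0&\mbox{otherwise.}\end{cases}
\end{equation*}
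The vectors $f_t,\tilde f_t\in[-1,1]^{2k}$ are given by Lemma \ref{extreme}, applied to the prescribed annihilation conditions.

Property (a) holds because $|\xi_t|\le1$ and $|\zeta_t|\le3$ pointwise. The $\xi_l$ are orthogonal and satisfy $1/2\le\|\xi_l\|_2^2\le1$. Since $\|\cdot\|_p\le\|\cdot\|_2$, the point $u:=-Rk^{-1/2}\sum_{l\le t}\xi_l$ proves (b).

In (c) we have $v'=(g')^{\la q-1\ra}$ and $v''=(g'')^{\la q-1\ra}$. Note that $|g'|\le L\Lambda$ pointwise, and that reversing $\sigma_t$ changes $g'$ by at most $2L\lambda_t$. Averaging over $\sigma_t$ and using the mean value theorem, we get
\begin{equation*}
L\la\xi_t,v'\ra\le L^q(q-1)\Lambda^{q-2}\lambda_t=\frac{(q-1)\Lambda^{q-2}\lambda_t}{4k}.
\end{equation*}
On the support of $\eta_t$ we have $g''=\Lambda+\lambda_t\eta_t\ge0$. After averaging over $\sigma$, every $j$ contributes a nonnegative amount to $\la\eta_t,v''\ra$. The set where $|\eta_t|=1$ has measure at least $1/(2k)$, so
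\begin{equation*}
\la\eta_t,v''\ra\ge\frac{(\Lambda+\lambda_t)^{q-1}-(\Lambda-\lambda_t)^{q-1}}{4k}\ge\frac{(q-1)\Lambda^{q-2}\lambda_t}{4k}.
\end{equation*}
This proves (c). Since $\rho\ge Rk^{-1/2-1/q}/4$ and $p(1/2+1/q)=3p/2-1$, assertion (i) follows from \eqref{gap}.

\medskip
\emph{Construction for {\rm(ii)}.} Here $q<2$. Put $L:=k^{-1/2}$ and $\rho:=LRk^{-1/p}$. Let $X'$ and $X''$ be unweighted, and reserve a separate block of $k+1$ coordinates for each functional. Each block supports a nonzero functional that meets the prescribed annihilation conditions. Normalize so that $\|\eta_0\|_q=1$, and $\|\xi_t\|_q=1$ and $\|\eta_t\|_q^q=1/k$ for $t\ge1$.

Then (a) holds, and $u:=-Rk^{-1/p}\sum_{l\le t}\xi_l^{\la q-1\ra}$ proves (b). In (c) we have $v'=\|g'\|_q^{2-q}(g')^{\la q-1\ra}$, and likewise for $v''$. Since $\|g'\|_q\le L\Lambda$ and $\|g''\|_q\ge\Lambda$,
\begin{equation*}
L\la\xi_t,v'\ra\le L^2\Lambda^{2-q}\lambda_t^{q-1}=\frac{\Lambda^{2-q}\lambda_t^{q-1}}k\le\la\eta_t,v''\ra .
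\end{equation*}
Thus (c) holds, and (ii) follows from \eqref{gap}. $\h$

\begin{Corollary}
Let $1<p<\infty$ and $m\ge2$, and suppose that $\mathcal K(\ve)$ exceeds a sufficiently large absolute constant. The least number of rounds with which a deterministic method can guarantee $\D(x)\le r+\ve$ on all admissible $\ell_p$ instances, in all dimensions, is $\Theta_p(\mathcal K(\ve))$. For $p\ge2$, the least total number of projections is
\begin{equation*}
\Theta_p\Big(\frac{mR}{\sqrt{\ve(r+\ve)}}\Big).
\end{equation*}
\end{Corollary}
{\it Proof} Corollary \ref{conv} gives the upper bounds. If $\D(x)\le r+\ve$, then $\D(x)^s-r^s\le2\ve(r+\ve)^{s-1}$, so Theorems \ref{low1} and \ref{low2}(i) give the lower bounds. $\h$

\begin{Remark}{\rm
{\bf(i)} The lower bounds remain true for bounded polytopes. Intersect the targets with a cube that contains all the answers and the projections of the exhibited optimal center. The answers and the optimal value do not change, and $\D$ does not decrease.\\[1ex]
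{\bf(ii)} The norm \eqref{renorm} satisfies $\|y\|_p\le\|y\|_\circ\le\sqrt3\|y\|_p$. Adding Lemma \ref{tools}(iii) over its three blocks shows that it has the same smoothness constant $p-1$. By Theorem \ref{low2}(ii), smoothness and equivalence to the $\ell_p$ norm therefore do not suffice for the rate $N^{-2}$ of Theorem \ref{main}.}
\end{Remark}

\section{Concluding Remarks}

We have determined, up to a factor depending only on $p$, how many rounds of projections a deterministic method needs for the smallest intersecting ball problem in high-dimensional $\ell_p$ spaces. The algorithm treats the unsmoothed problem, allows a constraint on the center, and certifies its own accuracy. For all $p\ge2$ it attains the Euclidean rate, with no dependence on the dimension or on the number of targets.

Our bounds count projections; we have not analyzed the arithmetic cost of the subproblems or the effect of solving them inexactly. The lower bounds concern deterministic methods. Sampling is known to save individual queries when minimizing a maximum of many functions in the Euclidean norm \cite{CJJS}, and it would be interesting to combine it with the square function technique.

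\end{document}
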